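# Limits of Constraint Aggregation in Integer Programming: Optimal Degree of Homogeneous Surrogate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-th power Lagrangian method of Li and Sun merges $m$ constraints into one by a $t$-norm. If every infeasible point violates some constraint by a factor of at least $U$, the merger is exact whenever $m<U^t$. We determine, up to absolute constants, how many nonnegative real-valued constraints the best homogeneous polynomial of degree $t$ can merge. For $U^t\ge 2^{24}$ this number is of order $U^t[t\ln U\,\ln(1+1/\ln U)]^2$. Consequently, for $U=1+1/b$ with $b\ge1$ and $m\to\infty$, the exponent of Li and Sun is asymptotically optimal among homogeneous polynomials if and only if $\ln(b+1)=m^{o(1)}$. In the same range, the least degree of a nondecreasing, not necessarily homogeneous, surrogate is asymptotic to $\ln m/(2\operatorname{arsinh}b^{-1/2})$, and a separable convex polynomial attains this rate.

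**Key words:** Integer programming, Surrogate constraint, Lagrangian method, Homogeneous polynomial, Lower bound

## 1. Introduction

We study integer programs of the form

$$(P)\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x)\le b,\ \ i=1,\dots,m,\qquad x\in X,$$

where $X$ is a finite integer set, $b>0$, and the $g_i$ take nonnegative real values. Write $g=(g_1,\dots,g_m)$, and let $\|y\|=\max_i y_i$ for $y\in\mathbb R^m_+$. We say that $(P)$ has *gap* $U>1$ if $\|g(x)\|\ge Ub$ at every infeasible $x\in X$. For integer-valued constraints and integer $b$, one may take $U=1+1/b$.

A real polynomial $S$ in $m$ variables is called a *$U$-surrogate* if, for $y\in\mathbb R^m_+$,

$$S(y)\le 1\ \text{ when }\|y\|\le1,\qquad S(y)>1\ \text{ when }\|y\|\ge U. \tag{1.1}$$

Equivalently, the single constraint $S(g(x)/b)\le1$ reproduces the feasible region of every problem with gap $U$. If $S$ is a *form*, that is, a homogeneous polynomial, of degree $t$, then (1.1) reads

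$$U^{-t}<S(y)\le1\quad\text{on }\ \Gamma_m=\{y\in\mathbb R_+^m \mid \|y\|=1\}. \tag{1.2}$$

The success guarantee for dual search in Li and Sun (2000), which builds on Li (1999), starts from the form $m^{-1}\sum_i y_i^t$. This is a $U$-surrogate exactly when $t>t_0=\ln m/\ln U$. For integer data $t_0$ is about $b\ln m$, and every Lagrangian subproblem inherits this power. Li and Sun identify the resulting nonlinearity as a major drawback of their method.

Other forms can do better. For example, $y_1^2-y_1y_2+y_2^2$ lies between $3/4$ and $1$ on $\Gamma_2$. It therefore merges two integer-valued constraints with $b=6$, for which the $t$-norm requires $t\ge5$ among integer exponents.

Our aim is to find the full extent of such savings. Let $M(t,U)$ be the largest $m$ for which some form of degree $t$ is a $U$-surrogate. We prove that

$$M(t,U)\asymp U^t\Big[t\ln U\cdot\ln\Big(1+\frac1{\ln U}\Big)\Big]^2\qquad\text{whenever } U^t\ge2^{24}, \tag{1.3}$$

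with absolute constants. No convexity, monotonicity or symmetry is assumed.

By (1.2), the question concerns the approximation of a norm by a form. The general bounds of Barvinok (2003) and Ahmadi et al. (2019) do not improve on the $t$-norm in this case. X. Li (2026) determines the order of the best distortion for the $\ell_1$-norm. Varjú (2007) shows that forms of growing even degree approximate $1$ on the boundary of a fixed symmetric polytope, and Colbrook (2026) proves this for all symmetric convex bodies. In those two theorems the dimension is fixed.

The closest earlier obstruction known to us is due to Aron et al. (1993): the coefficients of the pure powers in a form of degree $t$ have absolute sum $O(t^2)$ times its supremum norm on $[0,1]^m$. This gives $M(t,U)=O(t^2U^t)$. For $U=1+1/b$ and $m=b$, it forces only a degree of order $\sqrt b$, whereas (1.3) shows that the least degree is $(1+o(1))\,b\ln b$.

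Section 2 proves the impossibility half of (1.3), and Section 3 gives the matching construction. Section 4 replaces homogeneity by monotonicity. Section 5 applies the bounds to integer data and to nonlinear Lagrangians, and Section 6 concludes. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants; $c$ and $C$ may change between occurrences.

## 2. Lower bound on the degree of a homogeneous surrogate

Let $T_k$ be the Chebyshev polynomial of degree $k$, and put

$$V(r)=(\sqrt r+\sqrt{r-1})^2,\qquad \kappa(L,t)=L\ln(1+t/L).$$

We use four classical facts about a real polynomial $q$ of degree at most $d$. For the first three see Rivlin (1990). The fourth is the Poisson inequality for the upper half-plane.

* **(F1)** If $|q|\le1$ on $[0,1]$, then $|q'|\le2d^2$ on $[0,1]$.
* **(F2)** If $|q|\le1$ on $[-1,1]$, then $|q(r)|\le(2|r|)^d$ for real $|r|\ge1$. If $|q|\le1$ on $[0,1]$, then $|q(r)|\le V(r)^d$ for $r\ge1$.
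* **(F3)** If $q(u)=\sum_k c_kT_k(2u-1)$ and $|q|\le H$ on the ellipse $\{\frac12+\frac14(\zeta+\zeta^{-1}) \mid |\zeta|=4\}$, then $|c_k|\le2H4^{-k}$.
* **(F4)** If $q\not\equiv0$ and $\eta>0$, then $\displaystyle\ln|q(\mathrm i\eta)|\le\frac1\pi\int_{\mathbb R}\frac{\eta\,\ln|q(\xi)|}{\eta^2+\xi^2}\,d\xi$.

We first show that homogeneity limits the growth of a form at complex points near a corner of the cube.

LEMMA 2.1. *Let $S$ be a form of degree $t$ with $|S|\le1$ on $\Gamma_m$, and let $0<\rho\le1/4$. If $z\in\mathbb C^m$ and $|z_i-1|\le\rho$ for all $i$, then $|S(z)|\le\exp(4t\rho\ln(1/\rho))$.*

*Proof.* Let $q(\xi)=S(\operatorname{Re}z+\xi\rho^{-1}\operatorname{Im}z)$, so that $S(z)=q(\mathrm i\rho)$. We may assume $q\not\equiv0$. For real $|\xi|\le1/2$, the argument of $S$ is nonnegative and has norm at most $1+\rho+|\xi|$. Hence $|q(\xi)|\le\min\{e^{t(\rho+|\xi|)},2^t\}$ there. By (F2), $|q(\xi)|\le(8|\xi|)^t$ for $|\xi|\ge1/2$. Now (F4) gives

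$$\begin{aligned}\ln|S(z)|&\le t\rho+\frac{2t\rho}{\pi}\Big(\int_0^{1/2}\frac{\xi\,d\xi}{\rho^2+\xi^2}+\int_{1/2}^\infty\frac{\ln(8\xi)}{\xi^2}\,d\xi\Big)\\&\le t\rho+\frac{2t\rho}\pi\big(\ln(1/\rho)+2+2\ln4\big)\le4t\rho\ln(1/\rho).\qquad\square\end{aligned}$$

The next proof begins with averaging and Markov's inequality, in the manner of Aron et al. (1993) and Nisan and Szegedy (1994). The gain comes from averaging over a very small cube and continuing the average to complex probabilities. The positive kernel used for this is of the kind familiar from Bohr's (1914) theorem on power series.

THEOREM 2.1. *Let $R\ge1$. If a form $S$ of degree $t\ge1$ satisfies $1/R\le S\le1$ on $\Gamma_m$, then*

$$m\le C\,R\,\kappa(\ln(4R),t)^2. \tag{2.4}$$

*Proof.* Put $L=\ln(4R)$, $a=e^{-L/t}$ and $\delta=1-a\le L/t$. Let $Y_1,\dots,Y_m$ be independent, each equal to $1$ with probability $u$ and to $a$ otherwise. Define $\varphi(u)=\mathbb E\,S(Y)$. Each monomial of $S$ contains at most $t$ variables, so $\varphi$ is a polynomial of degree at most $t$. We have $0\le\varphi\le1$ on $[0,1]$, and

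$$\varphi(0)\le a^t=\frac1{4R},\qquad \varphi(1/m)\ge\frac{1-(1-1/m)^m}{R}\ge\frac1{2R}.$$

Therefore

$$m\le4R\max_{[0,1]}|\varphi'|. \tag{2.5}$$

Write $\kappa=\kappa(L,t)$. If $t\le20L$, then $\kappa\ge t/7$, and (2.4) follows from (2.5) and (F1).

Suppose that $t>20L$, so that $\kappa\ge1$, and let $\rho=5L/t<1/4$. For complex $u$ with $|1-u|\le2$, define

$$\omega(\theta)=1+2\operatorname{Re}\Big[(1-u)\sum_{k\ge1}(-\delta/\rho)^ke^{-\mathrm ik\theta}\Big].$$

Since $\delta/\rho\le1/5$, we have $\omega\ge1-4\sum_{k\ge1}5^{-k}=0$. Thus $\omega/(2\pi)$ is a probability density on $[0,2\pi]$. If $\theta$ has this density and $Z=1+\rho e^{\mathrm i\theta}$, then $\mathbb E(Z-1)^k=(1-u)(-\delta)^k$ for $k\ge1$. Consequently,

$$\mathbb EZ^k=u+(1-u)a^k,\qquad k\ge0.$$

Take independent copies $Z_1,\dots,Z_m$. Comparing monomials gives $\varphi(u)=\mathbb E\,S(Z_1,\dots,Z_m)$, and Lemma 2.1 yields $|\varphi(u)|\le e^{20\kappa}$.

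The disc $|1-u|\le2$ contains the ellipse in (F3). With $N=\lceil30\kappa\rceil$ we have $2^N\ge e^{20\kappa}$, so the Chebyshev coefficients of $\varphi$ satisfy $|c_k|\le2^{1-k}$ for $k>N$. On $[0,1]$, the sum of the terms with $k>N$ is bounded by $2$, and its derivative by $\sum_{k\ge1}2k^22^{1-k}=24$. The sum of the other terms has degree at most $N$ and is bounded by $3$. By (F1), $|\varphi'|\le6N^2+24\le C\kappa^2$, and (2.5) completes the proof. □

## 3. Construction of a matching surrogate

In $\sum_jy_j^t$, every coordinate near the maximum contributes about $1$, which causes a ratio of $m$ on $\Gamma_m$. We shall suppress the $j$-th term when many coordinates exceed $y_j$. This requires a polynomial that compares two coordinates and another that counts the outcomes.

The comparison is built from the filter polynomial of Butterworth (1930), whose phase changes at a rate of order $s\ln s$ near $1$.

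LEMMA 3.1. *There is an absolute constant $a_0\in(0,1)$ with the following property. For each integer $s\ge1$ there are a number $0<w_s\le\min\{1/(4s),\,1/(s\ln(2s))\}$ and a nondecreasing polynomial $\chi$ of degree at most $2s$ such that*

(i) $|\chi(r)|\le e^{-4}\max\{1,r\}^{2s}$ *for* $r\ge0$;

(ii) $\chi(e^u)\ge a_0u/w_s$ *and* $\chi(e^{-u})\le-a_0u/w_s$ *for* $0\le u\le w_s$.

*Proof.* Let $\theta_j=(2j-1)\pi/(2s)$, $z_j=e^{\mathrm i\theta_j}$ and $B(r)=\prod_{j=1}^s(r-z_j)$. For real $r$ we have $|B(r)|^2=1+r^{2s}$. Write $B(r)=|B(r)|e^{\mathrm i\phi(r)}$ with $\phi$ smooth. Then

$$\phi'(r)=\sum_j\frac{\sin\theta_j}{|r-z_j|^2},\qquad\sigma:=\phi'(1)=\frac12\sum_j\cot\frac{\theta_j}2 .$$

All terms are positive, and $\cot(\theta_j/2)\ge s/(2j-1)$ when $2j-1\le s$. Hence

$$\sigma\ge\frac s2\max\Big\{1,\frac{\ln s}2\Big\}\ge\frac s6\ln(2s),$$

so $w_s=1/(8\sigma)$ obeys the stated bound.

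Since $|1-z_j|\ge1/s$, the ratios $|r-z_j|/|1-z_j|$ lie in $[1/2,3/2]$ for $|r-1|\le1/(2s)$. There $4\sigma/9\le\phi'\le4\sigma$. Put

$$D(r)=\frac{\sin^2(\phi(r)-\phi(1))}{(r-1)^2}.$$

For $|r-1|\le1/(4\sigma)$ the phase difference is at most $1$ in modulus, and so $\sigma^2/9\le D(r)\le16\sigma^2$. Elsewhere $D(r)\le(r-1)^{-2}$. Thus $\int_{\mathbb R}D\le16\sigma$.

The function $2(1+r^{2s})D(r)$ is the square of the real polynomial $\operatorname{Im}[B(r)\overline{B(1)}]/(r-1)$. Therefore

$$\chi(r)=\frac1{64e^4\sigma}\int_1^r2(1+\xi^{2s})D(\xi)\,d\xi$$

is a nondecreasing polynomial of degree at most $2s$ that satisfies (i). For $0\le u\le w_s$ we have $u/2\le|e^{\pm u}-1|\le2u\le1/(4\sigma)$. The lower bound on $D$ then gives (ii) with $a_0=1/(4608e^4)$. □

The next lemma is a polynomial version of the idea of Høyer et al. (2003), who interleave amplification with error reduction in quantum search.

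LEMMA 3.2. *Let $n\ge0$ be an integer, $N=m4^{-n}$ and $0<\varepsilon\le1$. There is a polynomial $Q$ of degree at most $C_0\varepsilon^{-2}2^n$ such that, for $\xi\in[-1,1]^m$,*

(i) $0\le Q(\xi)\le1$ *and* $Q(\xi)\cdot\#\{i\mid\xi_i\ge\varepsilon\}\le2N$;

(ii) $Q(\xi)\ge1/2$ *if* $\#\{i\mid\xi_i>-\varepsilon\}\le N$.

*Proof.* Let $n_k$ be the least odd integer with $n_k\ge5(k+2)\varepsilon^{-2}$. Let $A_k(r)$ be the probability of a majority of successes in $n_k$ independent trials with success probability $(1+r)/2$. By Hoeffding's inequality, $A_k\le8^{-k-2}$ on $[-1,-\varepsilon]$ and $A_k\ge1-8^{-k-2}$ on $[\varepsilon,1]$. Define

$$\beta_l(\xi)=\frac1m\sum_{i=1}^m\prod_{k=0}^lA_k(\xi_i),\qquad Q_0=1,\qquad p_l=4^lQ_l\beta_l,\qquad Q_{l+1}=Q_l(1-p_l),$$

and take $Q=Q_n$. The recursion $\deg Q_{l+1}\le2\deg Q_l+C\varepsilon^{-2}(l+1)^2$ gives the degree bound.

On the cube, $0\le\beta_{l+1}\le\beta_l\le1$. By induction $Q_l,p_l\in[0,1]$, because $p_{l+1}\le4p_l(1-p_l)$. Each $\xi_i\ge\varepsilon$ contributes at least $1/(2m)$ to $\beta_n$, so $p_n\le1$ proves (i). Under the hypothesis of (ii), $\beta_l\le4^{-n}+8^{-l-2}$. Hence

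$$Q\ge1-\sum_{l<n}p_l\ge1-\tfrac13-\tfrac1{32}\ge\tfrac12.\qquad\square$$

LEMMA 3.3. *There is an absolute positive integer $C_1$ with the following property. For integers $n\ge0$ and $s,\ell\ge1$, put $N=m4^{-n}$ and $d=C_1s\ell^22^n$. There are forms $E_1,\dots,E_m$ of degree $d$ such that, for every strictly positive $y\in\Gamma_m$,*

(i) $0\le E_j(y)\le\min\{1,2N/\nu_j\}^2$, *where* $\nu_j=\#\{i\mid y_i\ge y_j\}$;

(ii) $E_j(y)\ge y_j^d/4$ *if* $y_j\ge e^{-1/s}$ *and* $\#\{i\mid y_i>e^{-2w_s/\ell}y_j\}\le N$.

*Proof.* Put $u=w_s/\ell$ and $\varepsilon=a_0/\ell$, and take $\chi$ and $Q$ from the preceding lemmas. Then $\deg Q\le\Delta:=C_0a_0^{-2}\ell^22^n$. Let $C_1=\lceil4C_0a_0^{-2}\rceil+3$ and

$$E_j(y)=y_j^d\,Q(\xi)^2,\qquad\xi_i=\chi(e^uy_i/y_j).$$

As a polynomial in the ratios $y_i/y_j$, $Q(\xi)^2$ has degree at most $4s\Delta\le d$. Thus $E_j$ is a form of degree $d$.

Let $\rho=y_j^{-s}$. By Lemma 3.1(i), $|\xi_i|\le(\rho/e)^2$. If $\rho\le e$, then $\xi\in[-1,1]^m$. Moreover, $y_i\ge y_j$ implies $\xi_i\ge\varepsilon$, and $y_i\le e^{-2u}y_j$ implies $\xi_i\le-\varepsilon$. Both claims follow from Lemma 3.2.

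If $\rho>e$, only (i) is at issue. Applying (F2) on a line through $0$ and $\xi$ gives $|Q(\xi)|\le(2\rho^2/e^2)^\Delta\le\rho^{2\Delta}$. Hence

$$E_j(y)\le\rho^{4\Delta-d/s}\le e^{-3\cdot2^n}\le16^{-n}=(N/m)^2,$$

which implies (i). □

The comparisons cannot separate nearly equal coordinates, so one value of $N$ does not suffice. We use a geometric sequence of values. Larger values of $N$ need less degree, which pays for finer comparisons. A telescoping product keeps the contributions of different levels from accumulating.

THEOREM 3.1. *There is an absolute constant $c_1>0$ such that, if $t\ge1$ is an integer, $R\ge2^{24}$ and*

$$m\le c_1R\,\kappa(\ln R,t)^2, \tag{3.6}$$

*then some form $S$ of degree $t$ satisfies $1/R<S\le1$ on $\Gamma_m$.*

*Proof.* For $m<R$ take $m^{-1}\sum_iy_i^t$. Assume that $m\ge R$.

*Step 1: parameters.* Let $n$ be the least integer with $m4^{-n}\le R/64$. Then $n\ge1$, and (3.6) gives $2^n\le16\sqrt{c_1}\,\kappa(\ln R,t)$. Put

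$$\tau=\frac t{\ln R},\qquad s=\Big\lfloor\frac t{600C_12^n}\Big\rfloor.$$

We have $t/\kappa(\ln R,t)=\tau/\ln(1+\tau)\ge\sqrt{1+\tau}$. For a sufficiently small $c_1$, it follows that

$$s\ge\frac{48\tau}{\ln(1+\tau)},\qquad\text{and hence}\qquad s\ln(2s)\ge24\tau .$$

For $h=0,\dots,n$, apply Lemma 3.3 with parameters $n-h$, $s$ and $\ell=(h+1)^2$. This produces forms $E_{hj}$, with

$$N_h=m4^{h-n},\qquad d_h=C_1s(h+1)^42^{n-h}.$$

Since $\sum_{h\ge0}(h+1)^42^{-h}=300$, we have $\sum_hd_h\le t/2$. For $0\le h\le n+1$, let $v_h=\sum_{0\le k<h}2w_s/(k+1)^2$. Then

$$v_h\le4w_s\le\min\Big\{\frac1s,\frac{\ln R}{6t}\Big\}. \tag{3.7}$$

*Step 2: the form.* Let $\vartheta=R^{-1/6}$, $\gamma=\vartheta/8$ and $r_h=t-d_h-2\sum_{k<h}d_k\ge0$. Define

$$F_h=\sum_j\frac{E_{hj}}{4N_h},\qquad G_h=\sum_j\frac{E_{hj}}{4N_h}\,y_j^{r_h}\prod_{k<h}\big(y_j^{d_k}-\gamma F_k\big)^2,$$

$$S=\frac12\Big(G_0+\gamma\sum_{h=0}^nG_h\Big). \tag{3.8}$$

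Here $F_h$ is a form of degree $d_h$, and $G_h$ and $S$ are forms of degree $t$. We show that $2/R\le S\le1$ on $\Gamma_m$. By continuity and relabelling, we may assume $1=y_1\ge\dots\ge y_m>0$. Then $\nu_j\ge j$, and comparison of Lemma 3.3(i) with an integral gives

$$0\le F_h\le1,\qquad\sum_{j>J}\frac{E_{hj}}{4N_h}\le\frac{N_h}J\quad\text{for integers }J\ge1. \tag{3.9}$$

*Step 3: upper estimate.* As $y_j^{d_k}\in[0,1]$ and $\gamma F_k\in[0,1/2]$, we have $(y_j^{d_k}-\gamma F_k)^2\le1-\gamma F_k$. Therefore $G_0\le1$ and

$$\gamma\sum_hG_h\le\sum_h\gamma F_h\prod_{k<h}(1-\gamma F_k)=1-\prod_{k=0}^n(1-\gamma F_k)\le1.$$

Thus $S\le1$.

*Step 4: lower estimate.* Let $J_h=\#\{i\mid y_i\ge e^{-v_h}\}$. Let $H\in\{0,\dots,n\}$ be the least index with $J_{H+1}\le N_H$; it exists because $N_n=m$. Put $J=J_H\ge1$. For $j\le J$, (3.7) gives $y_j\ge e^{-1/s}$ and $y_j^t\ge\vartheta$. Any $y_i>e^{-2w_s/(H+1)^2}y_j$ is counted by $J_{H+1}$. Lemma 3.3(ii) therefore yields

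$$E_{Hj}\ge y_j^{d_H}/4,\qquad j\le J. \tag{3.10}$$

If $H=0$, the term $j=1$ gives $S\ge G_0/2\ge1/(32N_0)\ge2/R$.

Let $H\ge1$. Minimality gives $J>N_{H-1}=N_H/4$. Define $\Phi_h=\sum_{j\le J}E_{hj}/(4N_h)$. By (3.10), $\Phi_H\ge\vartheta/64$. Let $h^*\le H$ be the least index with $\Phi_0+\dots+\Phi_{h^*}\ge\vartheta/64$. By (3.9),

$$\sum_{k<h^*}F_k\le\frac\vartheta{64}+\sum_{k<H}\frac{N_k}{N_{H-1}}\le\frac1{64}+\frac43<2.$$

For $j\le J$ we have $\gamma y_j^{-d_k}\le1/8$. Hence, for $h\le h^*$,

$$y_j^{r_h}\prod_{k<h}(y_j^{d_k}-\gamma F_k)^2\ge y_j^{t-d_h}\Big(1-\frac18\sum_{k<h}F_k\Big)^2\ge\frac\vartheta2 .$$

Every term of (3.8) is nonnegative. So $G_h\ge\vartheta\Phi_h/2$ for $h\le h^*$, and

$$S\ge\frac\gamma2\cdot\frac\vartheta2\cdot\frac\vartheta{64}=\frac1{2048\sqrt R}\ge\frac2R.\qquad\square$$

Let $t^*(m,U)$ denote the least degree of a homogeneous $U$-surrogate in $m$ variables.

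COROLLARY 3.1. (i) *Estimate (1.3) holds for all integers $t\ge1$ and all $U>1$ with $U^t\ge2^{24}$.*

(ii) *Let $\lambda=\ln(1+1/\ln U)$ and $W=3+m/\lambda^2$. Uniformly for $m\ge2$ and $1<U\le2$,*

$$t^*(m,U)=\frac{\ln W-2\ln\ln W+O(1)}{\ln U}. \tag{3.11}$$

(iii) *For fixed $R\ge2^{24}$ and $m\to\infty$, the least positive degree of a form with $1/R\le S\le1$ on $\Gamma_m$ is $\exp(\Theta(\sqrt m))$, with constants depending on $R$.*

*Proof.* (i) Apply Theorems 2.1 and 3.1 with $R=U^t$, and note that $\kappa(\ln(4R),t)\le2\kappa(\ln R,t)$.

(ii) For $R=U^{t^*}$, Theorem 2.1 gives $m\le CR\lambda^2\ln^2(4R)$, and so $W\le CR\ln^2(4R)$. Either $R\ge W$ or $\ln(4R)\le3\ln W$. In both cases $R\ge cW/\ln^2W$.

Conversely, let $R_1=C_2W/\ln^2W$. If $C_2$ is large, then $R_1\ge\max\{2^{24},\sqrt W\}$, and every $R\ge R_1$ satisfies $c_1R\lambda^2\ln^2R\ge m$. Theorem 3.1 thus applies with $t=\lceil\ln R_1/\ln U\rceil$ and $R=U^t$. For this degree, $t\ln U\le\ln R_1+\ln2$.

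(iii) For fixed $R$, both values of $\kappa$ in (2.4) and (3.6) are of order $\ln(1+t)$. □

## 4. Nondecreasing surrogate constraints

Without homogeneity, Chebyshev polynomials reduce the degree. This device is known for intersections of halfspaces; see Klivans and Servedio (2008). Part (i) below is a convex version of it. Part (ii) shows that no nondecreasing polynomial improves on its leading term, unless $U$ is extremely close to $1$.

THEOREM 4.1. *Let $m\ge3$, $1<U\le2$ and $\eta=\sqrt{U-1}$.*

(i) *There is a separable $U$-surrogate, convex and nondecreasing on $\mathbb R_+^m$, whose degree $d$ satisfies*
$$d\ln V(U)\le\ln m+6\ln\ln m+C.$$

(ii) *Every $U$-surrogate of degree $d$ that is nondecreasing in each variable on $\mathbb R^m_+$ satisfies*
$$d\ln V(U)\ge\ln m-\ln\ln m-\ln\ln(3/\eta)-C.$$

*Proof.* Write $U=\cosh^2\beta$ with $0<\beta<1$. Then $\ln V(U)=2\beta=2\operatorname{arsinh}\eta\ge\eta$.

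(i) For an integer $n\ge2/\beta$, let

$$K(z)=\frac{T_n(2z-1)-1}{z-1},\qquad\Psi(r)=\int_0^r(r-z)K(z)^4\,dz .$$

The polynomial $\Psi$ has degree less than $4n$, and it is nonnegative, nondecreasing and convex on $\mathbb R_+$. On $[0,1]$, (F1) gives $|K(z)|\le\min\{2n^2,2/(1-z)\}$. Hence $0<\Psi(1)\le16n^4$.

If $z=\cosh^2\alpha$ with $\beta-1/n\le\alpha\le\beta$, then

$$K(z)=\frac{2\sinh^2(n\alpha)}{\sinh^2\alpha}\ge\frac{c\,e^{2n\beta}}{\beta^2}.$$

These values of $z$ fill an interval of length at least $\beta/n$ ending at $U$. It follows that $\Psi(U)/\Psi(1)\ge c\,e^{8n\beta}/(n\beta)^6$.

Take the least $n$ with $8n\beta\ge\ln m+6\ln\ln m+C_3$. For a sufficiently large $C_3\ge16$, this ratio exceeds $m$. Then $\sum_i\Psi(y_i)/(m\Psi(1))$ is a $U$-surrogate, and $d\ln V(U)\le8n\beta$ gives the stated bound.

(ii) Average the surrogate over permutations of the variables, and subtract its value at $(1,\dots,1)$. The resulting polynomial $P$ is symmetric and nondecreasing, vanishes at $(1,\dots,1)$, and is positive where $\|y\|\ge U$. Let $-\delta_k$ be its value at a vector with $k$ zeros and $m-k$ ones. Then $0=\delta_0\le\delta_1\le\dots\le\delta_m$.

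For $1\le k\le m$, let $q_k(r)$ be the value of $P+\delta_k$ at a vector with $k-1$ zeros, $m-k$ ones and one entry $r$. On $[0,1]$ we have $0\le q_k\le\delta_k-\delta_{k-1}$. By (F2),

$$q_k(r)\le(\delta_k-\delta_{k-1})V(r)^d,\qquad r\ge1. \tag{4.12}$$

Put $T=V(U)^d$. Since $q_k(U)>\delta_k$, (4.12) shows that $\delta_1>0$ and $\delta_{k-1}<(1-1/T)\delta_k$. Thus

$$\ln(\delta_{m-1}/\delta_1)\ge(m-2)/T. \tag{4.13}$$

Now let $q(\xi)=P(U+\xi^2,0,\dots,0)/\delta_1$, so that $q(\mathrm i\eta)=-\delta_{m-1}/\delta_1$. For real $\xi$, monotonicity and (4.12) with $k=1$ give $0<q(\xi)\le V(U+\xi^2)^d$. Also,

$$\ln V(U+\xi^2)=2\operatorname{arsinh}\sqrt{\eta^2+\xi^2}\le2\eta+2\operatorname{arsinh}|\xi|.$$

By (F4),

$$\ln\frac{\delta_{m-1}}{\delta_1}\le2d\eta+\frac{4d\eta}\pi\Big(\int_0^1\frac{\xi\,d\xi}{\eta^2+\xi^2}+\int_1^\infty\frac{\operatorname{arsinh}\xi}{\xi^2}\,d\xi\Big)\le Cd\eta\ln\frac3\eta .$$

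Since $d\eta\le\ln T$, (4.13) yields $m-2\le CT\ln T\,\ln(3/\eta)$. If $T\ge m$, the claim is immediate. Otherwise replace $\ln T$ by $\ln m$ and take logarithms. □

## 5. Applications

Throughout this section $b\ge1$ and $U=1+1/b$. Then $\ln(b+1)\le\lambda\le\ln(b+2)$ and $\ln V(U)=2\operatorname{arsinh}b^{-1/2}$.

PROBLEM 1. We compare the exponent $t_0=\ln m/\ln(1+1/b)$ of Li and Sun with the optimal degrees. Let $m\to\infty$, with $b$ allowed to depend on $m$. Formula (3.11) shows that

$$\frac{t^*(m,U)}{t_0}\to1\iff\ln(b+1)=m^{o(1)},$$

$$t^*(m,U)=O(b)\iff\ln(b+1)=\Omega(\sqrt m).$$

A form can therefore dispense with the factor $\ln m$ only when $b$ has at least of order $\sqrt m$ digits.

When $\ln(b+1)=m^{o(1)}$, Theorem 4.1 shows that the least degree of a nondecreasing $U$-surrogate is

$$(1+o(1))\frac{\ln m}{2\operatorname{arsinh}b^{-1/2}}. \tag{5.14}$$

This is $(\frac12+o(1))\sqrt b\,\ln m$ if also $b\to\infty$. The surrogate of Theorem 4.1(i) turns nonnegative convex constraints into one convex constraint, just as the $t$-norm does.

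PROBLEM 2. The same lower bounds apply to nondecreasing polynomial Lagrangians on a single instance. For an integer $b$, consider the linear zero-one program

$$\begin{aligned}\min\quad&f(x)=bx_*+(b+1)x_0\\ \text{s.t.}\quad&g_i(x)=bx_*+(b+1)x_i\le b,\qquad i=1,\dots,m,\\&x\in X=\{x\in\{0,1\}^{m+2}\mid x_*+x_0+\dots+x_m=1\}.\end{aligned}$$

Its unique optimal solution has $x_*=1$. Let $\Lambda$ be a polynomial, nondecreasing on $\mathbb R_+^{m+1}$, for which this solution is the unique minimizer of $\Lambda(f(x),g(x))$ over $X$. The coefficients of $\Lambda$ may be tailored to the instance. Up to an additive constant, this covers $f^p+\sum_i\mu_i(g_i^t-b^t)$ for positive integers $p,t$ and any multipliers $\mu_i\ge0$.

Writing $\mathbf 1$ for the all-ones vector and $e_0,\dots,e_m$ for the unit vectors, we have

$$\Lambda(b\mathbf 1)<\Lambda((b+1)e_i),\qquad i=0,\dots,m.$$

By monotonicity, $1+\Lambda(by)-\Lambda(b\mathbf 1)$ is a nondecreasing $U$-surrogate in $m+1$ variables. For $m\ge2$, Theorem 4.1(ii) therefore bounds $\deg\Lambda$ from below.

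If $\Lambda$ is also a form, then $\Lambda(b\mathbf 1)>0$, since otherwise $\Lambda$ would vanish on a cube. Hence $\Lambda(by)/\Lambda(b\mathbf 1)$ is a homogeneous $U$-surrogate, and $\deg\Lambda\ge t^*(m+1,U)$. In the range $\ln(b+1)=m^{o(1)}$, this is $(1-o(1))t_0$, whatever multipliers are used.

## 6. Conclusions

For $U^t\ge2^{24}$, the best form of degree $t$ merges more constraints than the $t$-norm by a factor of order $[t\ln U\,\ln(1+1/\ln U)]^2$. When $U=1+1/b$ and $\ln(b+1)=m^{o(1)}$, this affects only lower-order terms of the degree. In that range, replacing homogeneity by monotonicity lowers the degree to (5.14), and no further.

Three limitations should be noted. For forms that are not monotone, the lower bound uses real constraint values; for integer values it has been proved only under monotonicity. The forms of Section 3 involve large constants and are not claimed to be convex or monotone. Finally, the construction does not cover $U^t<2^{24}$. The analogue of (1.3) for convex nondecreasing forms remains to be determined.
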